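# The Price of Hallucination in Parallel Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel Bayesian optimisation methods often treat each pending evaluation as though it had returned its posterior mean, in the hope of spreading out the workers. We determine the worst-case effect of this *hallucination* on Thompson sampling (TS). For every Gaussian process prior, the Bayes simple regret after $k$ batches is at most the usual sequential bound plus $\Delta/k$, where $\Delta$ is the regret of one TS step under the prior. The extra term is exact, constant included, and does not shrink with the number of workers. Plain TS has no such term. If the sampled deviation is inflated by $v\ge1$, the exact term is $\Delta/(1+v+\dots+v^{k-1})$. Asynchrony does not remove it: under random evaluation times, it is governed by the number of *synchronous* batches that fit in the time budget. Finally, the term vanishes for batches started from a zero-mean prior, but a small initial design can bring it back, even for the squared exponential kernel.

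## 1 Introduction

Bayesian optimisation (BO) maximises an expensive function by placing a Gaussian process (GP) prior on it and choosing evaluations from the posterior. With $M$ workers, most choices are made while other evaluations are pending, so the workers might duplicate one another. The standard precaution is to pretend that each pending evaluation has returned its posterior mean [5, 6]. This leaves the mean unchanged and lowers the variance near the pending points.

Kandasamy et al. [8] argued that TS needs no such precaution. They analysed its plain synchronous and asynchronous versions, synTS and asyTS. They also tested a hallucinated version, asyHTS, and found it level with asyTS or a little behind, but gave no theory for it. We ask whether hallucination is merely superfluous for TS or can do real damage, and if so how much.

It can cancel the benefit of both additional workers and asynchrony. Our **main contributions** are as follows.

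1. We bound the regret of hallucinated TS for every GP prior, and identify the exact worst-case cost of hallucination for every number of batches and every inflation factor.
2. We show that hallucination restores the straggler penalty that asynchrony is meant to avoid. For exponential evaluation times this is a factor $\log M$.
3. We give a zero-mean squared exponential (SE) prior on which hallucinated TS has vanishing regret after two batches. With some free initial data, its regret stays bounded away from zero after $k$ batches.

### Related Work

Hallucination goes back to the kriging believer rule [6]. Desautels et al. [5] analysed it for upper confidence bounds. The work closest to ours is of three kinds.

1. **Plain parallel TS:** The analysis in [8] builds on [11, 14] and needs an initialisation phase to avoid a factor that grows with $M$. Nava et al. [9] removed this requirement for the simple regret. Takeno and Iwazaki [17] obtained an additive dependence on $M$ for an inflated sampler in the frequentist setting. None of these analysed algorithms hallucinates.
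2. **TS with hallucination:** Chowdhury and Gopalan [4] give frequentist bounds when the variance is inflated by a factor depending on $M$ and on the information gain. The uninflated rule is an experimental baseline in [8, 9]. We know of no regret bound for it, and of no lower bound separating either rule from plain TS.
3. **Alternatives to hallucination:** Sugiura et al. [15] note that the kriging believer can be overconfident. They impute posterior draws instead and prove a simple regret bound free of $M$. Applied to TS, their method is plain TS. Riegler et al. [10] argue that standard acquisition functions suffice in the asynchronous setting.

Our lower bounds use concentration of measure to trap a sampler at a known action, as Hamidi and Bayati [7] do for misspecified sequential TS. Here the prior is correct and the algorithm creates the trap itself. We also borrow the idea of secret sharing [12].

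## 2 Preliminaries

Let $f\sim\mathcal{GP}(\mu,\kappa)$ have continuous paths on a compact set $\mathcal X$, with $\kappa(x,x)\le1$, and let $x_\star$ be its maximiser. Ties are broken by a fixed measurable rule. Evaluating $x$ returns $f(x)$ plus independent $\mathcal N(0,\eta^2)$ noise, with $\eta>0$. We allow $\mu\neq0$, which is the situation after any initial design.

**Parallel BO:** Jobs are numbered in order of dispatch. Job $j$ evaluates $x_j$, starts at time $s_j$, lasts $X_j$ and returns $y_j$. The durations are positive, i.i.d. and independent of everything else. Put $\theta=\mathbb EX_1$ and $\theta_M=\mathbb E\max_{j\le M}X_j$.

A synchronous algorithm waits for all $M$ workers before its next batch. An asynchronous one reuses each worker immediately. Write $[j]=\{1,\dots,j\}$, and let $D_j\subseteq[j-1]$ be the jobs finished by time $s_j$. For a set $A$ of jobs, $\mu_A$, $\kappa_A$ and $\sigma_A$ are the posterior mean, covariance and standard deviation. The last two depend only on the query locations.

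**Regret:** As in [8], the Bayes simple regret is
$$\mathrm{BSR}(n)=\mathbb E\Big[f(x_\star)-\max_{j\le n}f(x_j)\Big].$$
The version with time, $\mathrm{BSR}'(T)$, takes the maximum over jobs finished by time $T$, and charges $\max f-\min f$ if there are none. Define
$$\Delta=\mathbb E[f(x_\star)-\mu(x_\star)],\qquad \Xi=\mathbb E[\max f-\min f].$$
Thus $\Delta$ is the expected regret of the first query of TS.

**The sequential rate:** Let $\Psi_n$ be the maximum information gain from $n$ evaluations, with repetitions allowed [14], and let $C_\eta=2/\log(1+\eta^{-2})$. Put $\bar f=f-\mu$. Let $\beta_n=2+2\log N$, where $N$ is the smallest size of the range of a measurable rounding map $x\mapsto\langle x\rangle\in\mathcal X$ with $\mathbb E\sup_x|\bar f(x)-\bar f(\langle x\rangle)|\le1/n$. Under the smoothness assumption of [8], $\beta_n=O(d\log n)$ in dimension $d$. Set
$$\mathcal E_n=\sqrt{\beta_n/n}\,\Big(\sqrt{C_\eta\Psi_n}+3\Big).$$
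This is the familiar bound for $n$ steps of sequential TS. Note that $n\mathcal E_n^2$ is nondecreasing.

## 3 Hallucinated Thompson Sampling for Parallel Bayesian Optimisation

Plain TS chooses $x_j$ by maximising a draw from $\mathcal{GP}(\mu_{D_j},\kappa_{D_j})$. Hallucinated TS with inflation $v\ge1$ uses instead
$$x_j=\operatorname*{argmax}_x g_j(x),\qquad g_j=\mu_{D_j}+v\zeta_j,\qquad\zeta_j\sim\mathcal{GP}(0,\kappa_{[j-1]}).$$
We call it synHTS or asyHTS according to the schedule. The algorithm of [8] is asyHTS with $v=1$.

### 3.1 Theoretical Results

Formal versions and proofs are in Appendices A–C. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. Statements about time concern the three duration laws of [8]: uniform, half-normal and exponential.

Our benchmark is plain TS. The next result is essentially due to Nava et al. [9].

**Proposition 1 (Plain TS).** *If $n\ge2M$, synTS has $\mathrm{BSR}(n)\le2\mathcal E_n$. If $T\ge8\theta$ and $n=\lfloor MT/(4\theta)\rfloor$, asyTS has $\mathrm{BSR}'(T)\le2\mathcal E_n+4\Xi/n$.*

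So plain TS attains the sequential rate after a constant number of evaluations per worker. Hallucinated TS need not. Let $S_k(v)=1+v+\dots+v^{k-1}$.

**Theorem 2 (Simple regret for HTS).** *Let $n=kM$. For every prior, synHTS satisfies*
$$\mathrm{BSR}(n)\le\frac\Delta k+\mathcal E_n\quad(v=1),\qquad\mathrm{BSR}(n)\le\frac{\Delta}{S_k(v)}+v\sqrt k\,\mathcal E_n\quad(v\ge1).$$
*Conversely, fix $k$ and $v$. There are priors with finite-rank kernels and noise levels, indexed by $M\to\infty$, for which*
$$\Delta\to1,\qquad\mathcal E_n\le M^{-1/20},\qquad\mathrm{BSR}(n)\to1/S_k(v).$$

Hallucination removes the variance that a pending evaluation will resolve. It does not credit the region with the gain that resolving this variance will bring. A promising region therefore looks worse once a few workers have entered it, and the other workers go to the incumbent.

In fact hallucination pushes TS towards greedy selection. On average over a run, the posterior mean at the query is within $v\mathcal E_n$ of its maximum (Lemma 9). Suppose that the prior is fixed, $\mathcal E_M\to0$, and $\mu$ has a unique maximiser. Then the first batch concentrates at that point as $M\to\infty$, whereas a plain TS batch follows the law of $x_\star$.

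Inflation repairs most of the damage. For $v=2$, Theorem 10 gives $\mathrm{BSR}(n)\le5\mathcal E_n$ once $k\ge1+\log_2n$.

We turn to time. An asynchronous worker finishes about $T/\theta$ jobs, while only about $T/\theta_M$ synchronous batches fit in the same period. One might expect the first number to replace $k$ for asyHTS. In the worst case it is the second.

**Theorem 3 (Simple regret with time for HTS, informal).** *Let $v=1$, let $T$ be a fixed large multiple of $\theta_M$, and let $n=\lfloor MT/(4\theta)\rfloor$. For large $M$ and every prior, asyHTS satisfies*
$$\mathrm{BSR}'(T)\lesssim\Delta\,\theta_M/T+\mathcal E_n+\Xi/n.$$
*There are priors with $\Delta\to1$ and $\mathcal E_n+\Xi/n\to0$ on which $\mathrm{BSR}'(T)\gtrsim\theta_M/T$.*

| Durations | synTS, asyTS | synHTS, asyHTS |
|---|---|---|
| Uniform | none | $\Delta\theta/T$ |
| Half-normal | none | $\Delta\theta\sqrt{\log M}/T$ |
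| Exponential | none | $\Delta\theta\log M/T$ |

*Table 1: The order of the worst-case term added to the sequential rate, in the regime of Theorem 3.*

The reason is that some information is useful only when nearly all of a group of evaluations have returned. A hallucinating algorithm regards the whole group as done, never repeats a member, and so waits for the slow ones. On the same priors, asyTS has regret $O(M^{-1/20})$ at time $8\theta$.

Our last result concerns initialisation.

**Theorem 4 (Initial data can hurt).** *Let $v=1$.*

*(a) If $\mu=0$ and $n\ge2M$, synHTS has $\mathrm{BSR}(n)\le2\mathcal E_n$.*

*(b) Fix $k\ge2$ and $\eta>0$, and take $\mu=0$ and $\kappa(x,x')=e^{-|x-x'|^2/2}$. For large $M$ there are a compact domain, with $\mathbb Ef(x_\star)\to1$, and a fixed initial design of $O(M^{9/10})$ evaluations with these properties:*

- *With the initial data, synHTS has $\mathrm{BSR}(kM)\ge1/(2k)-o(1)$.*
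- *Without them, synHTS has $\mathrm{BSR}(2M)=O(M^{-1/10}\log M)$. So does synTS, with or without them.*

## 4 Conclusion

Hallucination adds a term to the worst-case regret of TS that depends on the number of synchronous rounds, and neither more workers nor asynchrony removes it. This supports the advice of [8] to run TS without hallucination. If it is used, a constant inflation makes the term decay geometrically.

Our hard priors have dimension growing with $M$. The sharp example also has polynomially small noise, and the initial design in Theorem 4 is chosen adversarially. We do not determine the cost of hallucination for a fixed low-dimensional kernel with a random initial design. The best constant in Theorem 3 also remains open.

# Appendix

## A Upper Bounds

### A.1 Some Relevant Results

**Lemma 5 ([14]).** *For any sequence of points, $\sum_{j\le n}\sigma_{[j-1]}^2(x_j)\le C_\eta\Psi_n$.*

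**Lemma 6 (Anderson [2]).** *Let $G\sim\mathcal N(y,\Sigma)$ and $G'\sim\mathcal N(0,\Sigma')$ with $\Sigma\succeq\Sigma'$. Then $\mathbb P(G\in K)\le\mathbb P(G'\in K)$ for every symmetric convex set $K$.*

The next lemma adapts an argument of Takeno et al. [16].

**Lemma 7.** *Let $A$ be a random finite design, and let $\zeta\sim\mathcal{GP}(0,\kappa_A)$ given $A$. For every random point $z$ and every $n$,*
$$\mathbb E\zeta(z)\le\sqrt{\beta_n}\Big(\sqrt{\mathbb E\sigma_A^2(z)}+3/n\Big).$$

*Proof.* Given $A$, the sum of $\zeta$ and an independent centred GP with covariance $\kappa-\kappa_A$ has the prior law of $\bar f$. Jensen's inequality gives $\mathbb E[\sup_x|\zeta(x)-\zeta(\langle x\rangle)|\mid A]\le1/n$. In particular, $\sigma_A(\langle x\rangle)\le\sigma_A(x)+2/n$ for all $x$.

Let $G=\max_x(\zeta(\langle x\rangle)/\sigma_A(\langle x\rangle))^+$, with $0/0=0$. Then $\mathbb EG^2\le\int_0^\infty\min(1,Ne^{-t/2})\,dt=\beta_n$. Apply Cauchy–Schwarz to $\zeta(\langle z\rangle)\le G\sigma_A(\langle z\rangle)$. ∎

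Taking $A=\emptyset$ gives $\Delta\le4\sqrt{\beta_n}$, and hence $\Delta/\sqrt n\le\frac43\mathcal E_n$.

### A.2 Notation & Set up

Condition on the durations, so that the sets $D_j$ are fixed. Call the random numbers used by job $j$ its *seed*. By induction, $x_j$ is a function of the first $j$ seeds and of $(y_i)_{i\in D_j}$.

Call a finite set $A$ of jobs *closed* if $D_j\subseteq A$ for each $j\in A$. Both $D_j$ and $[j]$ are closed. If the observations in a closed set are revealed in increasing order, each location is determined by the seeds and earlier observations. Given all seeds and $(y_i)_{i\in A}$, we therefore have $f\sim\mathcal{GP}(\mu_A,\kappa_A)$.

Let $\mathcal H_j$ be generated by the first $j-1$ seeds and $(y_i)_{i\in D_j}$. These σ-fields increase, $x_1,\dots,x_{j-1}$ are $\mathcal H_j$-measurable, and $f\mid\mathcal H_j\sim\mathcal{GP}(\mu_{D_j},\kappa_{D_j})$. Define
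$$\rho_j=\mathbb E[f(x_\star)-f(x_j)],\qquad\Delta_A=\mathbb E[f(x_\star)-\mu_A(x_\star)],$$
$$e_j=\sqrt{\beta_n}\Big(\sqrt{\mathbb E\sigma_{[j-1]}^2(x_j)}+3/n\Big).$$
Lemma 5 and the triangle inequality give
$$\sum_{j\le n}e_j^2\le n\mathcal E_n^2.\tag{1}$$

### A.3 Hallucinated Thompson Sampling

**Lemma 8.** *If $A\subseteq B$ are closed, then $\Delta\ge\Delta_A\ge\Delta_B\ge0$.*

*Proof.* Nonnegativity follows from $\mathbb E\mu_B(x_\star)\le\mathbb E\max\mu_B\le\mathbb E\max f$.

Adding the smallest element of $B\setminus A$ to $A$ gives a closed set, so we may assume $B=A\cup\{j\}$. Condition on the seeds and the data in $A$, which fixes $x_j$. The increment $\chi=\mu_B-\mu_A$ is then centred and independent of $f-\chi$. By Jensen's inequality,
$$\mathbb Ef(x_\star)\ge\mathbb E\max(f-\chi)\ge\mathbb E[f(x_\star)-\chi(x_\star)].$$
Thus $\Delta_A-\Delta_B=\mathbb E\chi(x_\star)\ge0$. Finally, $\Delta_\emptyset=\Delta$. ∎

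**Lemma 9.** *Hallucinated TS satisfies*
$$\rho_j\le\Delta_{D_j}-v\Delta_{[j-1]}+ve_j,\qquad\mathbb E[\max\mu_{D_j}-\mu_{D_j}(x_j)]\le ve_j.$$

*Proof.* We have $\mathbb Ef(x_j)=\mathbb E\mu_{D_j}(x_j)$, so Lemma 7 gives $\mathbb E\max g_j\le\mathbb Ef(x_j)+ve_j$. The second claim follows because $\mathbb E\max g_j\ge\mathbb E\max\mu_{D_j}$.

Now condition on the first $j-1$ seeds and on *all* of $y_1,\dots,y_{j-1}$. Then $\mu_{D_j}$ is fixed, and $\zeta_j$ has the same law as $f-\mu_{[j-1]}$. Make this replacement and evaluate at $x_\star$:
$$\mathbb E\max g_j=\mathbb E\max\big(\mu_{D_j}+v(f-\mu_{[j-1]})\big)\ge\mathbb Ef(x_\star)-\Delta_{D_j}+v\Delta_{[j-1]}.\qquad∎$$

**Theorem 10.** *Suppose that $[j-L]\subseteq D_j$ for all $j\le n$.*

*(a) If $v=1$, then $\sum_{j\le n}\rho_j\le(L-1)\Delta+n\mathcal E_n$.*

*(b) If $n=kL$, then*
$$\mathrm{BSR}(n)\le\min\Big\{\frac\Delta{S_k(v)}+v\sqrt k\,\mathcal E_n,\ \ \frac{2\Delta}{k\,v^{\lfloor k/2\rfloor}}+\sqrt2\,v\,\mathcal E_n\Big\}.$$

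*Proof.* Write $\Delta_i=\Delta_{[i]}$, with $\Delta_i=\Delta$ for $i\le0$. Lemmas 8 and 9 give
$$\rho_j\le\Delta_{j-L}-v\Delta_{j-1}+ve_j.$$
For (a), sum over $j$ and use (1).

For (b), replace $\Delta_{j-1}$ by the smaller $\Delta_j$. Choose positive weights $a_0=1,a_1,\dots,a_{k-1}$ with $a_{i+1}\le va_i$, and let $a=\sum_ia_i$. Give job $iL+t$ the weight $a_i$, for $t\in[L]$. For each $t$,
$$\sum_{i<k}a_i\big(\Delta_{(i-1)L+t}-v\Delta_{iL+t}\big)\le\Delta.$$
The simple regret is at most any weighted average of the regrets. By Cauchy–Schwarz and (1),
$$\mathrm{BSR}(n)\le\Delta/a+v\mathcal E_n\sqrt{k\max_ia_i/a}.$$
Take $a_i=v^i$ for the first bound. For the second take $a_i=v^{\min(i,\lfloor k/2\rfloor)}$, so that at least $k/2$ weights equal the maximum. ∎

The synchronous schedule has $L=M$, which proves the upper bounds in Theorem 2. If also $\mu=0$, then $\rho_j=\Delta$ for $j\le M$. Part (a) gives $\sum_{M<j\le n}\rho_j\le n\mathcal E_n$, which proves Theorem 4(a).

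### A.4 Random Evaluation Times

All three duration laws have $\mathbb EX_1^2\le2\theta^2$. Let $n=\lfloor MT/(4\theta)\rfloor$. In the asynchronous setting $s_n\le\sum_{j<n}X_j/M$, so Chebyshev's inequality gives
$$\mathbb P(s_n>T/2)\le1/n.\tag{2}$$
Since the durations are independent of $f$, an event of probability $p$ determined by them contributes at most $p\,\Xi$ to the regret.

*Proof of Proposition 1.* We follow the argument of [9]. For plain TS, $x_i$ and $x_\star$ have the same law given $\mathcal H_i$. Hence $\rho_j=\Delta_{D_j}$, and
$$|D_j|\,\mathbb E\sigma_{D_j}^2(x_\star)\le\sum_{i\in D_j}\mathbb E\sigma^2_{D_j\cap[i-1]}(x_\star)=\sum_{i\in D_j}\mathbb E\sigma^2_{D_j\cap[i-1]}(x_i)\le C_\eta\Psi_{|D_j|}.$$
Lemma 7 yields $\rho_j\le\mathcal E_{|D_j|}$. Both cases have $n\ge2M$. For $3n/4<j\le n$ we get $|D_j|\ge j-M\ge n/4$, and so $\rho_j\le2\mathcal E_n$. This settles synTS.

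With probability at least $1-2^{-n/4}$, one of these jobs lasts at most $2\theta\le T/2$. The claim for asyTS follows from (2) and $2^{-n/4}\le3/n$. ∎

**Theorem 11.** *There are universal constants $C,c>0$ such that, if $n\ge2$ and $T\ge C\theta_n$, asyHTS satisfies*
$$\mathrm{BSR}'(T)\lesssim\frac{\theta_n}{T}\,v^{-cT/\theta_n}\Delta+v\mathcal E_n+\frac\Xi n.$$

*Proof.* For each of the three laws there is $\tau$ with $\theta\le\tau\lesssim\theta_n$ and $\mathbb P(X_1>\tau)\le n^{-2}$. Let $L=\lceil4M\tau/\theta+32\log n\rceil$.

A sum of independent nonnegative variables falls $t$ below its mean with probability at most $\exp(-t^2/(2\sum_i\mathbb EX_i^2))$ [3]. So $L$ given durations sum to at most $L\theta/2$ with probability at most $e^{-L/16}\le n^{-2}$. With probability at least $1-3/n$, therefore:

- $s_n\le T/2$;
- the first $n$ durations are at most $\tau$;
- any $L$ consecutive ones among them sum to more than $2M\tau$.

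For large $C$, the first $n$ jobs then finish by time $T$. Suppose job $i$ were unfinished at $s_j$ for some $i+L\le j\le n$. Jobs $i+1,\dots,i+L$ would run inside $[s_i,s_i+2\tau]$, with total duration at most $2M\tau$. This is impossible, so $[j-L]\subseteq D_j$.

Apply the second bound of Theorem 10(b) with $k=\lfloor n/L\rfloor$. For large $C$ we have $k\ge2$, $\mathcal E_{kL}\le\sqrt2\mathcal E_n$, and $k\gtrsim\min(T/\theta_n,n/\log n)$. If the first entry is the minimum, we are done. Otherwise $\Delta/k\lesssim\Delta/\sqrt n\lesssim\mathcal E_n$. ∎

When $T/\theta_M$ is fixed and $M$ is large, $\theta_n\asymp\theta_M$. This gives the upper bound in Theorem 3.

## B The Matching Lower Bound

One construction covers both schedules. Asymptotic notation in this appendix refers to $M\to\infty$ with $k,v,\epsilon$ fixed.

**Theorem 12.** *Fix $k\ge1$, $v\ge1$ and $0<\epsilon<1/S_k(v)$. For large $M$ there are a prior with a finite-rank kernel and a noise level with the following properties.*

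*(i) $\Delta=1+o(1)$, $\Xi=O(1)$, and $\mathcal E_n\le M^{-1/20}$ for $M\le n\le M^2$.*

*(ii) Take any duration law and any $\tau\ge0$ with $\mathbb P(X_1>\tau)\ge M^{-1/80}$. With probability $1-o(1)$, every job $j\le M^2$ of asyHTS with $s_j\le k\tau$ has $f(x_\star)-f(x_j)\ge\epsilon-o(1)$.*

### B.1 A Concentration Result

Let $Y\sim\mathcal N(0,I_q)$ be one of the Gaussian vectors from which $f$ is built. We may generate $g_j$ by sampling those vectors from their hallucinated posterior. Let $\hat Y_j=\mathbb E[Y\mid\mathcal H_j]$, and let $\tilde Y_j$ be the version of $Y$ sampled for job $j$. Let $V(A)$ be $1/q$ times the trace of the posterior covariance of $Y$ given $A$. Write $\|y\|=|y|/\sqrt q$.

Norm computations of the following kind are common for spherical bandits; see [7, 13].

**Lemma 13.** *Let $\delta=2v\log q/\sqrt q$, and suppose the number of jobs is polynomial in $q$. With probability $1-o(1)$, we have $|\|Y\|-1|\le\delta$ and, for all $j$,*
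$$\Big|\sqrt{\|\hat Y_j\|^2+V(D_j)}-1\Big|\le2\delta,\qquad\Big|\|\tilde Y_j\|-\sqrt{\|\hat Y_j\|^2+v^2V([j-1])}\Big|\le\delta.$$

*Proof.* If a Gaussian vector $G$ has covariance at most $v^2I$, then $|G|$ is a $v$-Lipschitz function of a standard Gaussian. The Gaussian Poincaré and concentration inequalities [3] give
$$\mathbb P\Big(\big||G|-\sqrt{\mathbb E|G|^2}\big|>v(1+t)\Big)\le2e^{-t^2/2}.$$
Apply this with $t=\log q$ to $Y$, to $Y\mid\mathcal H_j$ and to $\tilde Y_j\mid\mathcal H_j$, and take a union bound. ∎

### B.2 The Prior

Set
$$m=\lceil M^{1/20}\rceil,\quad\ell=\log m,\quad q=m^8,\quad\eta=m^{-2},\quad b=1-\epsilon.$$
For each *level* $i\in[k]$, set
$$w_i=v^{k-i}/S_k(v),\qquad\alpha_i=\ell^{-3i}/m,\qquad p_i=\ell^{-6i}/(mq).$$
Define $\lambda_i$ by $\mathbb P(|\mathcal N(0,1)|\ge\lambda_i)=p_i$. Then $\lambda_1<\dots<\lambda_k$ and $\lambda_i^2\sim18\ell$. The weights sum to one and satisfy $vw_l=w_{l-1}$, so for every $i$,
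$$\sum_{l<i}w_l+v\sum_{l>i}w_l=1-w_k=1-\frac1{S_k(v)}<b.\tag{3}$$

Each level has $q$ *groups* of $m$ Gaussian variables $Z_a$, called *shares*. Groups are independent, and each has law
$$\mathcal N\Big(0,\big(I+\mathbf 1\mathbf 1^\top/\sqrt m\big)^{-1}\Big).$$
The sum of a group has variance $\gamma^2=m\sqrt m/(m+\sqrt m)$. Its *secret* is this sum divided by $\gamma$. The secrets at level $i$ form a vector $Y_i\sim\mathcal N(0,I_q)$, with associated quantities $\hat Y_{ji},\tilde Y_{ji},V_i$.

The domain contains a *safe* point, where $f=b$ deterministically. Every other point consists of unit vectors $u_1,\dots,u_k\in\mathbb R^q$ and, optionally, a share $a$ with a sign. In the latter case the point *probes* $a$. Its value is
$$f=\sum_{l=1}^k\frac{w_l\,u_l^\top Y_l}{\sqrt q}+\begin{cases}\alpha_i(\pm Z_a-v\lambda_i)&\text{if it probes a share $a$ at level }i,\\0&\text{otherwise.}\end{cases}\tag{4}$$
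Call the sum the *direct part*. Its prior variance is at most $1/q$.

The proof runs as follows. The algorithm probes nearly all shares at level $i$ before it probes many at level $i+1$. It then hallucinates $Y_i\approx0$, and by (3) retreats to the safe point until the slow probes return.

*Proof of Theorem 12(i).* We have $\mathbb E\max f=1+o(1)$ and $\Xi=O(1)$. The prior mean is $o(1)$ off the safe point, and that point is optimal with probability $o(1)$. Hence $\Delta=1+o(1)$.

The kernel has rank at most $kmq$, so for $n\le M^2$,
$$C_\eta\Psi_n\le kmq\,\frac{\log(1+n\eta^{-2})}{\log(1+\eta^{-2})}=O(m^9).$$
Rounding each $u_l$ to a $1/n$-net gives $\beta_n=O(m^8\ell)$. For $n\ge M$ we obtain $\mathcal E_n=O(m^{-3/2}\sqrt\ell)$. ∎

### B.3 Posterior Covariances

Let $\Sigma_A$ be the posterior covariance of the shares given a design $A$. Let $\Gamma_A$ be their covariance given only the *exact* values of the shares probed in $A$. On the $\nu$ unprobed shares of a group, $\Gamma_A$ equals
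$$I_\nu-\mathbf 1\mathbf 1^\top/(\nu+\sqrt m).\tag{5}$$

**Lemma 14.** *(a) A share probed in $A$ has posterior standard deviation at most $2\ell^{3k}/m$. If a whole group is probed, its secret has posterior variance $o(1)$.*

*(b) Suppose $A$ has at most $m^2q$ non-safe jobs. Then $\Sigma_A\succeq\Gamma_A-Q_A\succeq0$ for some $Q_A\succeq0$ with $\operatorname{tr}Q_A\le m^6$. If the groups at level $i$ have $\nu_1,\dots,\nu_q$ unprobed shares, then*
$$V_i(A)\ge\frac1q\sum_{c=1}^q\frac{\nu_c}{\nu_c+\sqrt m}-m^{-2}.$$

*Proof.* Covariances depend only on locations, so we treat $A$ as fixed.

(a) Estimating $Z_a$ from one probe, ignoring the direct part, has root mean square error at most $(q^{-1/2}+\eta)/\alpha_k\le2\ell^{3k}/m$. By the triangle inequality, the secret of a fully probed group has standard deviation at most $2\ell^{3k}/\gamma=o(1)$.

(b) Reveal the probed shares exactly, which can only lower the covariance. Each observation is now a noisy value of the direct part. Let $\Phi$ be the matrix of these linear forms, write $\Gamma=\Gamma_A$, and put $J=\eta^{-2}\Gamma^{1/2}\Phi^\top\Phi\Gamma^{1/2}$. Then $\operatorname{tr}J\le m^2q/(q\eta^2)=m^6$.

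The resulting covariance is $\Gamma-Q_A$, where
$$Q_A=\Gamma^{1/2}J(I+J)^{-1}\Gamma^{1/2}.$$
Hence $\operatorname{tr}(BQ_AB^\top)\le m^6$ whenever $B\Gamma B^\top\preceq I$. This applies to $B=I$ and to the map $Z\mapsto Y_i$. Finally, by (5), a secret has variance $\gamma^{-2}\nu\sqrt m/(\nu+\sqrt m)\ge\nu/(\nu+\sqrt m)$ under $\Gamma$. ∎

### B.4 The Order of the Probes

From now on we consider only jobs $j\le M^2$. In this subsection we condition on the durations. Let $\mathcal G$ be the event that Lemma 13 holds for $Y_1,\dots,Y_k$ and that, for all $j$ and $a$,
$$|\hat Z_{ja}|\le\lambda_1-1/\ell,\qquad|\tilde Z_{ja}-\hat Z_{ja}|\le v\ell\sqrt{(\Sigma_{[j-1]})_{aa}},\qquad|f(x_j)-\mu_{D_j}(x_j)|\le\ell(q^{-1/2}+\alpha_1).\tag{6}$$

The last two inequalities hold with probability $1-o(1)$ by Gaussian tail bounds and a union bound. For the first, $\hat Z_{ja}=\mathbb E[Z_a\mid\mathcal H_j]$ is a martingale and $\operatorname{Var}Z_a\le1$. Doob's inequality for its exponential bounds the failure probability, for one share and all $j$, by $2e^{-(\lambda_1-1/\ell)^2/2}=O(\lambda_1p_1)$. The sum over all $kmq$ shares is $o(1)$. So $\mathbb P(\mathcal G)=1-o(1)$.

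The *bonus* of a level-$i$ share at job $j$ is $\alpha_i(|\tilde Z_{ja}|-v\lambda_i)$. The largest sampled value off the safe point is $\sum_lw_l\|\tilde Y_{jl}\|$, plus the largest bonus if that is positive.

On $\mathcal G$, a previously probed share has negative bonus, by (6) and Lemma 14(a). So **no share is probed twice**. Moreover, every bonus at a level above $i$ is at most $v\ell\alpha_{i+1}=v\alpha_i/\ell^2$.

Define the $\mathcal H_j$-measurable quantity
$$W_j=\sum_lw_l\sqrt{\|\hat Y_{jl}\|^2+v^2V_l([j-1])}.$$
On $\mathcal G$ it is within $\delta=o(\alpha_k/\ell)$ of $\sum_lw_l\|\tilde Y_{jl}\|$.

Fix a level $i$. Call job $j$ *$i$-open* if $W_j\ge b-\alpha_i/(2\ell)$. Let $U_j$ be the set of shares at levels at most $i$ that are unprobed in $[j-1]$, and let
$$F_j=\Big\{\max_{a\in U_j}|\tilde Z_{ja}|\ge v(\lambda_i+1/\ell)\Big\}.$$
On $F_j$, some share in $U_j$ has bonus at least $\alpha_i/\ell$. Comparing sampled values gives two rules on $\mathcal G$.

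- **(R1)** A job that is not $i$-open either chooses the safe point or probes a share in $U_j$.
- **(R2)** If job $j$ is $i$-open and $F_j$ occurs, it probes a share in $U_j$.

Say that job $j$ is *within budget* if $[j-1]$ has at most $m^2q$ non-safe jobs. Put $N_i=\lfloor\ell^4/p_i\rfloor$.

**Lemma 15.** *With probability $1-o(1)$, at most $N_i$ jobs are $i$-open, within budget and have $|U_j|\ge q/\ell$.*

*Proof.* We first show that every such job satisfies
$$\mathbb P(F_j\mid\mathcal H_j)\ge|U_j|p_i/\ell^2.\tag{7}$$
Take $\Gamma$ and $Q$ from Lemma 14(b) with $A=[j-1]$. Discard the shares in $U_j$ with $Q_{aa}>1/m$. There are at most $m^7\le|U_j|/2$ of them. From a group with $\nu'$ remaining shares, keep $\lceil\nu'/\ell\rceil$.

The resulting set $U'$ has size at least $|U_j|/(2\ell)$. Since $\lceil\nu'/\ell\rceil\le(\nu+\sqrt m)/\ell$, formula (5) shows that $\Gamma\succeq(1-1/\ell)I$ on $U'$.

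Let $G\sim\mathcal N(0,\Gamma-Q)$ and $G'\sim\mathcal N(0,Q)$ be independent. By Lemma 6,
$$\mathbb P(F_j\mid\mathcal H_j)\ge\mathbb P\Big(\max_{U'}|G_a|\ge\lambda_i+\tfrac1\ell\Big)\ge\mathbb P\Big(\max_{U'}|G_a+G'_a|\ge\lambda_i+\tfrac2\ell\Big)-2kmq\,e^{-m/(2\ell^2)}.$$
By Lemma 6 again, the last probability is at least its value for independent $\mathcal N(0,1-1/\ell)$ variables. We have $(\lambda_i+2/\ell)/\sqrt{1-1/\ell}=\lambda_i+O(1/\lambda_i)$. So each of those variables crosses the threshold with probability at least $cp_i$, for a constant $c\in(0,1)$.

As $|U'|p_i\le1$, at least one crosses with probability at least $c|U_j|p_i/(4\ell)$. The subtracted term is negligible, because $|U_j|p_i\ge\ell^{-6k-1}/m$. This proves (7).

Now let $r>q/(2\ell)$ be a power of two. Consider the jobs in the statement with $r\le|U_j|<2r$. Membership in this class is $\mathcal H_j$-measurable. On $\mathcal G$, rule (R2) shows that $F_j$ occurs for at most $r$ of them.

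Let $K=\lceil4\ell^2/p_i\rceil$. By (7), the probability that the class has at least $K$ members, with $F_j$ occurring for at most $r$ of the first $K$, is at most
$$\mathbb P\big(\mathrm{Bin}(K,rp_i/\ell^2)\le r\big)\le e^{-r}.$$
There are $O(\ell)$ relevant values of $r$, and $O(\ell)K\le N_i$. ∎

**Lemma 16.** *Let $i<k$. With probability $1-o(1)$, fewer than $mq/\ell$ of the first $N_i$ jobs that are $i$-open probe level $i+1$.*

*Proof.* A share $a$ at that level is probed only if $|\tilde Z_{ja}|/v\ge\lambda_{i+1}$. Given $\mathcal H_j$, the mean of $\tilde Z_{ja}/v$ is $\hat Z_{ja}/v$, and its variance is at most that of $Z_a$.

Moving the mean out to $\hat Z_{ja}$ cannot decrease this tail probability. Adding an independent centred Gaussian then decreases it by at most half. So job $j$ probes level $i+1$ with conditional probability at most $2P_j$, where
$$P_j=\sum_{a\text{ at level }i+1}\mathbb P(|Z_a|\ge\lambda_{i+1}\mid\mathcal H_j).$$
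This is a nonnegative martingale with mean at most $mqp_{i+1}$. The successive $i$-open jobs are stopping times. By optional stopping, the expected number of probes in question is at most $2N_imqp_{i+1}\le2mq/\ell^2$. Apply Markov's inequality. ∎

### B.5 Stragglers

Let $j_i$ be the job that makes the $\lceil mq/\ell\rceil$-th probe at level $i$, and let $t_i$ be its start time. If there is no such job, put $j_i=M^2+1$ and $t_i=\infty$.

**Lemma 17.** *With probability $1-o(1)$, we have $\|\hat Y_{ji}\|=o(1)$ uniformly over jobs $j$ that are within budget and have $s_j\le t_i+\tau$.*

*Proof.* The point $x_j$ depends on the durations only through $X_1,\dots,X_{j-1}$. We may therefore attach an independent duration to each share, to be used by the first job that probes it, without changing the law of the run.

Condition on the run up to the choice of $x_{j_i}$, or on the whole run if $t_i=\infty$. The durations attached to shares not probed before $j_i$ are still i.i.d. All but $2q/\ell$ groups at level $i$ contain at least $m/2$ such shares.

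Each of these durations exceeds $\tau$ with probability at least $m^{-1/4}$. By a Chernoff bound and a union bound, with probability $1-o(1)$ each of these groups has at least $m^{3/4}/4$ such slow shares.

On $\mathcal G$, a slow share is probed at most once, and not before $t_i$. It is therefore unprobed in $D_j$ whenever $s_j\le t_i+\tau$. Lemma 14(b) gives
$$V_i(D_j)\ge(1-2/\ell)(1-4m^{-1/4})-m^{-2}=1-o(1),$$
and Lemma 13 finishes the proof. ∎

### B.6 Putting It Together

*Proof of Theorem 12(ii).* Work on $\mathcal G$ and on the events of Lemmas 15–17 for all levels.

Fix $i$, and take a job within budget with $s_j\le t_i+\tau$ and $|U_j|<q/\ell$. At each level $l\le i$, all but $q/\ell$ groups are fully probed in $[j-1]$. Lemma 14(a) gives $V_l([j-1])=o(1)$. By Lemmas 13 and 17, the $l$-th square root in $W_j$ is then

- at most $1+o(1)$ for $l<i$;
- $o(1)$ for $l=i$;
- at most $v+o(1)$ for $l>i$, since $V_l([j-1])\le V_l(D_j)$.

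By (3), this job is not $i$-open. Lemma 15 now shows that at most $N_i$ jobs within budget and starting by $t_i+\tau$ are $i$-open.

Every job starting by $t_i+\tau$ is in fact within budget. Otherwise, consider the first that is not. By (R1), and because no share is probed twice, at most $N_i+kmq\le m^2q$ of its predecessors are non-safe. This is a contradiction.

For $i<k$, rule (R1) says that only $i$-open jobs can probe level $i+1$. By Lemma 16, fewer than $mq/\ell$ such probes start by $t_i+\tau$. Hence $t_{i+1}\ge t_i+\tau$, and so $t_k+\tau\ge k\tau$.

Lemma 17 now gives $\|\hat Y_{jk}\|=o(1)$ whenever $s_j\le k\tau$. By (6), the probe term in (4) has nonpositive posterior mean. Every non-safe query made by time $k\tau$ therefore satisfies
$$f(x_j)\le\sum_lw_l\|\hat Y_{jl}\|+o(1)\le1-w_k+o(1)<b.$$
Safe queries have value $b$, while $f(x_\star)\ge\sum_lw_l\|Y_l\|\ge1-\delta$. ∎

*The lower bound in Theorem 2.* Take $X_j\equiv1$ and $\tau=1-1/k$. The asynchronous schedule is then the synchronous one, and the first $k$ batches start by time $k\tau$. Thus $\mathrm{BSR}(kM)\ge\epsilon-o(1)$. Let $\epsilon\uparrow1/S_k(v)$ sufficiently slowly with $M$. Together with the upper bound, this gives the stated limit.

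*The lower bound in Theorem 3.* For each of the three laws, some $\tau\asymp\theta_M$ satisfies $\mathbb P(X_1>\tau)\ge M^{-1/80}$. Choose a fixed integer $k\asymp T/\theta_M$ with $k\tau\ge T$, and take $\epsilon=1/(2k)$. The expected number of jobs started by time $T$ is $O(M\log M)$, so this number is below $M^2$ with probability $1-o(1)$. Theorem 12 gives $\mathrm{BSR}'(T)\ge1/(2k)-o(1)$.

## C The Squared Exponential Kernel: Proof of Theorem 4(b)

**The instance.** Let $q=\lceil M^{2/5}\rceil$ and $b=1-1/(2k)$. Expanding the SE kernel on $\mathbb R^q\times\mathbb R^q$ gives
$$f(x)=Y^\top\phi(x)+h(x),\qquad\phi(x)=e^{-|x|^2/2}x,\qquad h(x)=e^{-|x|^2/2}(\xi+\psi(x)).$$
Here $Y=(Y_0,Y_1)\sim\mathcal N(0,I_{2q})$, $\xi\sim\mathcal N(0,1)$ and $\psi$ are independent. The centred process $\psi$ has covariance $e^t-1-t$ at $t=x^\top x'$.

The domain is the union of two centred spheres of radius $O(q^{-1/2})$. The first, $\mathcal X_0\subset\mathbb R^q\times\{0\}$, has $|\phi|=b/\sqrt q$. The second, $\mathcal X_1\subset\{0\}\times\mathbb R^q$, has $|\phi|=1/\sqrt q$.

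The initial design evaluates each of the $q$ points of $\mathcal X_0$ on the positive coordinate axes $\lceil q^{5/4}\rceil$ times. Its size is $O(M^{9/10})$, and the entire run has $O(q^{5/2})$ evaluations.

**The term $h$ is negligible.** On a ball of radius $O(q^{-1/2})$, the power series of the covariance gives
$$\operatorname{Var}\psi(x)=O(q^{-2}),\qquad\mathbb E(\psi(x)-\psi(x'))^2=O(|x-x'|^2/q).$$
Sudakov–Fernique comparison with a linear process [1] gives $\mathbb E\sup|\psi|=O(q^{-1/2})$. In particular $\mathbb Ef(x_\star)\to1$. Gaussian concentration then gives $\mathbb E(\max h-\min h)^{12}=O(q^{-6})$.

By Jensen's inequality, the same order holds for every posterior mean of $h$ and every posterior residual, and hence for every sampled version of $h$. Markov's inequality and a union bound show that, with probability $1-o(1)$, $h$ and all its sampled versions oscillate by at most $q^{-1/4}$.

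For a fixed design of $n=O(q^{5/2})$ points with observations $y$, we also have the mutual information bound
$$I(h;y\mid Y)\le\tfrac12\log(1+n\eta^{-2})+O(nq^{-2})=O(\sqrt q).\tag{8}$$
The two terms account for $\xi$ and $\psi$ respectively.

**Upper bounds.** By (8), $\Psi_{2M}=O(q\log q)$. The canonical metric of $f$ is at most the Euclidean one, so Dudley's entropy bound [1], with a net of mesh $q^{-4}$, gives $\beta_{2M}=O(q\log q)$. Conditioning on the initial data increases neither quantity. Hence $\mathcal E_{2M}=O(M^{-1/10}\log M)$, and Proposition 1 and Theorem 4(a) apply.

**Lower bound.** All posteriors now include the initial data. Let $\Sigma$ be the posterior covariance of $Y$, and let $\Sigma^\circ$ be its covariance when $h$ is also known. Since $\Sigma^\circ\preceq\Sigma\preceq I$, concavity of $\log\det$ and (8) give
$$\operatorname{tr}(\Sigma-\Sigma^\circ)\le\log\frac{\det\Sigma}{\det\Sigma^\circ}=2I(Y;h\mid y)\le2I(h;y\mid Y)=O(\sqrt q).$$
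So the corresponding normalised traces satisfy $V_i=V_i^\circ+o(1)$, uniformly over designs.

The initial design ensures $V_0^\circ\le(1+b^2q^{1/4}/\eta^2)^{-1}=o(1)$. The quantity $V_1^\circ$ starts at $1$. It is unaffected by queries on $\mathcal X_0$, and falls by at most $1/q$ with each query on $\mathcal X_1$.

Work on the events of Lemma 13 and of the oscillation bound. The linear part of $g_j$ has maximum $b+o(1)$ on $\mathcal X_0$. On $\mathcal X_1$, the square of its maximum is
$$1-V_1^\circ(D_j)+V_1^\circ([j-1])+o(1).$$
Job $j$ can therefore choose $\mathcal X_1$ only if
$$V_1^\circ(D_j)-V_1^\circ([j-1])\le1-b^2+o(1).$$
Applying this to the last such job in a batch shows that each batch lowers $V_1^\circ$ by at most $1-b^2+o(1)$. Since $k(1-b^2)\le1$, throughout the first $k$ batches we have
$$\|\hat Y_{j1}\|^2\le(k-1)(1-b^2)+o(1)\le b^2+o(1).$$

Given the seeds and the data in $D_j$, the variable $(Y-\hat Y_j)^\top\phi(x_j)$ is centred Gaussian with variance at most $1/q$. With probability $1-o(1)$, every query and every initial point therefore has $Y^\top\phi(x)\le b+o(1)$. The maximum of the linear part is at least $\|Y_1\|=1+o(1)$, and $h$ oscillates by $o(1)$. The simple regret is thus at least $1/(2k)-o(1)$ with probability $1-o(1)$. ∎
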